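# Compact mixed integer formulations with an arbitrarily small integrality gap for single machine scheduling around a common due date

Claude

*Autonomous unpublished manuscript*

**Abstract.** Falq, Fouilhoux and Kedad-Sidhoum formulated the general common due date problem with earliness and tardiness variables. Their polyhedron is independent of the penalties, but it has exponentially many inequalities, comes with an extremality constraint, and has an unbounded integrality ratio. We remove these three drawbacks together. For $n$ tasks with arbitrary integer processing times and due date, and for $0<\varepsilon<1$, we prove that there is an exact formulation of size $n^{O(\varepsilon^{-12})}$, with $n$ binary variables and no extremality constraint. Its constraints are independent of the penalties, and its linear relaxation gives at least $1-\varepsilon$ times the optimum for all nonnegative penalties. The result also allows a fixed charge for each tardy task. When such charges are allowed, we show that the size cannot be polynomial in both $n$ and $1/\varepsilon$.

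**Keywords:** Just-in-time scheduling, extended formulation, integrality gap

## 1 Introduction

A set $J$ of $n\ge 2$ tasks has to be executed on one machine, without preemption and not before time $0$. Task $j$ has a positive integer processing time $p_j$, and we write $p(X)=\sum_{j\in X}p_j$. All tasks have the same due date $d$, a nonnegative integer. A task completing at time $C_j$ has earliness $e_j=[d-C_j]^+$ and tardiness $t_j=[C_j-d]^+$. We set $u_j=1$ if $C_j>d$, and $u_j=0$ otherwise. Given penalties $\alpha,\beta,\omega\in\mathbb R_+^J$, let OPT be the minimum over all schedules of
$$f(e,t,u)=\sum_{j\in J}(\alpha_je_j+\beta_jt_j+\omega_ju_j).$$
The classical common due date problem is the case $\omega=0$. It is NP-hard both when $d\ge p(J)$, the *unrestrictive* case [15], and in the general case [14].

For the criterion $\sum\beta_jC_j$, Queyranne [20] described the convex hull of the schedules exactly. Much less is known around a due date. The linear ordering formulation [9] has quadratically many binary variables, and the size of the time-indexed formulation [26] grows with $p(J)$.

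The closest work is that of Falq, Fouilhoux and Kedad-Sidhoum [11]. Their main theorem reduces the general case to a formulation (F3), which minimizes a linear function over the integer *extreme* points of a polyhedron. This polyhedron depends only on $p$ and $d$. It has exponentially many inequalities, and $2n$ variables are required to be binary. They obtain a compact formulation for the unrestrictive case only, and report gaps above 90% for its linear relaxation. Their later dominance inequalities [12] also concern that case, and depend on the penalties.

Approximate formulations have been studied for the makespan on parallel machines [27, 28]. They have also been studied for the minimum knapsack problem, which is the case $\alpha=\beta=0$. There, Bienstock and McClosky [8] reach ratio $1+\varepsilon$ with constraints that depend on the costs, and Bazzi et al. [5] reach $2+\varepsilon$ with quasi-polynomially many constraints that do not. For earliness and tardiness penalties, we know of no earlier formulation of polynomial size, independent of the penalties, with any constant guarantee. Independence matters here, since otherwise one could simply add the inequality $f\ge\mathrm{OPT}$.

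In this article we show that, for every fixed $\varepsilon>0$, the general case has an exact formulation of polynomial size whose linear relaxation is at least $(1-\varepsilon)\mathrm{OPT}$ for all nonnegative penalties simultaneously (Theorem 10). Only the $n$ variables $u_j$ are binary, and there is no extremality constraint. The size bound does not involve $p$ or $d$.

Section 2 gives an explicit exact formulation of size $O(n^3)$. Section 3 builds an accurate relaxation of non-overlapping on the two sides of the due date. Section 4 accounts for the limited time before $d$ and proves the main theorem. Section 5 gives two negative results. An auxiliary lemma on Boolean formulas is proved in the Appendix.

## 2 A compact formulation for the general case

The *size* of a polyhedron is the least number of variables and constraints in a linear system that projects onto it. For $q$ polytopes in dimension $O(n)$, both their intersection and the convex hull of their union have size at most the sum of their sizes plus $O(qn)$. The statement on unions is Balas' theorem [3].

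### 2.1 Dominance properties

A *pivot* is either a pair $(s,\tau)$ with $s\in J$ and $0<\tau\le p_s$, or the *void pivot* $s=0$, for which $p_0=\tau=0$. Put $I=J\setminus\{s\}$.

An *arrangement* is a partition of $I$ into two sequences $E$ and $T$. The *waiting time* $w_j$ is the total processing time of the predecessors of $j$ in its sequence. We encode an arrangement by $z=(u,w^E,w^T)$, where $(u_j,w^E_j,w^T_j)$ equals $(0,w_j,0)$ for $j\in E$ and $(1,0,w_j)$ for $j\in T$.

A pivot and an arrangement define a schedule. The pivot occupies $[d+\tau-p_s,d+\tau]$. From this interval, $E$ runs leftwards and $T$ rightwards, without idle time. Thus
$$e_j=(p_s-\tau)(1-u_j)+w^E_j,\qquad t_j=(\tau+p_j)u_j+w^T_j\qquad(j\in I),\tag{1}$$
and $(e_s,t_s,u_s)=(0,\tau,1)$ if $s\in J$. This schedule starts at or after time $0$ if and only if
$$p(T)\ge D,\qquad\text{where } D=p(J)-d-\tau .\tag{2}$$
We then call the arrangement *feasible*.

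For a given partition, it is optimal to use *Smith's order* [25], that is, nonincreasing $\alpha_j/p_j$ in $E$ and nonincreasing $\beta_j/p_j$ in $T$. The next lemma is classical when $\omega=0$, see [11, 14].

**Lemma 1.** *Some optimal schedule is defined by a pivot and a feasible arrangement, where either the pivot is void or $\tau=p(E\cup\{s\})-d$. In particular, the pivot is void if $d\ge p(J)$.*

*Proof.* In any schedule, take as pivot the task that starts before $d$ and ends after $d$, or the void pivot if there is none. Pushing the other tasks towards the pivot does not increase $f$.

If $s\in J$, let $\tau$ vary between $[p(E\cup\{s\})-d]^+$ and $p_s$. The cost is affine in $\tau$, except that it drops by $\omega_s$ at $\tau=0$. Hence one of the two endpoints is best. For $\tau\in\{0,p_s\}$, the schedule can be described with the void pivot. ∎

### 2.2 Formulation (F4) and its validity

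For each $s\in J\cup\{0\}$ we define a polytope $P_s$. If $s=0$, we impose $\tau=0$. Otherwise we impose $1\le\tau\le p_s$ and $(e_s,t_s,u_s)=(0,\tau,1)$. The variables $u_j,y^E_{ij},y^T_{ij}$ lie in $[0,1]$, and for distinct $i,j\in I$ we require
$$\begin{gathered}
\sum_{k\in I}p_ku_k\ge p(J)-d-\tau,\qquad 0\le \xi_j\le p_su_j,\qquad 0\le\tau-\xi_j\le p_s(1-u_j),\\
y^E_{ij}+y^E_{ji}\ge 1-u_i-u_j,\qquad y^T_{ij}+y^T_{ji}\ge u_i+u_j-1,\\
e_j=p_s(1-u_j)-(\tau-\xi_j)+\sum_{k\in I\setminus\{j\}}p_ky^E_{kj},\qquad
t_j=\xi_j+p_ju_j+\sum_{k\in I\setminus\{j\}}p_ky^T_{kj}.
\end{gathered}$$
Constraints not involving $i$ are imposed even if $|I|=1$. The $y$ variables are the usual ordering variables [21]. Let $P^4$ be the convex hull of the projections of the $P_s$ on $(e,t,u)$, and consider
$$\text{(F4)}\qquad\min\{f(e,t,u):\ (e,t,u)\in P^4,\ u\in\{0,1\}^J\}.$$

**Theorem 2.** *The polytope $P^4$ has size $O(n^3)$ and contains the vector of every schedule of the form given in Lemma 1. The value of (F4) is OPT. An optimal schedule can be computed in polynomial time from the vector $u$ of any minimizer.*

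*Proof.* The size follows from Balas' theorem. To encode a schedule, take $\xi_j=\tau u_j$, and let $y^E_{ij}$ (resp. $y^T_{ij}$) indicate that $i$ precedes $j$ in $E$ (resp. $T$).

Conversely, a point of $P^4$ with binary $u$ is a convex combination of points of the $P_s$ having the same $u$. At such a point $\xi_j=\tau u_j$, and (2) holds for the partition given by $u$. Through the $y$ variables, a pair of tasks of $E$ contributes at least $\min(\alpha_jp_i,\alpha_ip_j)$ to $f$, and similarly in $T$. Smith's order attains all these minima. So the point costs at least as much as a feasible schedule with the same tardy tasks.

To recover an optimal schedule from $u$, use Smith's order, try every $s$, and try both endpoints of the range of $\tau$ allowed in $P_s$. ∎

## 3 A linear relaxation for non-overlapping

From now on, $1/\varepsilon$ is an integer at least $100$, unless stated otherwise. We fix a pivot and number $I=\{1,\dots,\nu\}$ so that $p_1\ge\dots\ge p_\nu$. In this section we approximate the set of all arrangements, ignoring (2). Geometric time scales and the distinction between short and long tasks come from approximation schemes such as [1].

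### 3.1 An encoding by frames

• *Groups and frames*

Let $N=n/\varepsilon^2$. For $k\in\mathbb Z$, *group* $k$ is $G_k=\{j\in I:N^k\le p_j<N^{k+1}\}$. Let $\Gamma$ be the set of powers of $1+\varepsilon^4$ lying in $\bigcup_{j\in I}[p_j,2np_j]$.

A *frame* is a sequence $0=b_0<b_1<\dots<b_m$, with $m\ge0$ and $b_1,\dots,b_m\in\Gamma$. Each *box* $[b_{i-1},b_i]$ is marked as a *slot* or a *bin*, and has an *owner* $k$ such that $N^k\le b_i<N^{k+3}$.

A task $j\in G_k$ may use the following *places*. The *charge* of a place stands for the waiting time.

| Place | Condition | Charge |
|---|---|---|
| a slot $[b,b']$ owned by $k$ | $\varepsilon^3b/2\le p_j\le b'-b$ | $b$ |
| a bin $[b,b']$ owned by $k$ | $p_j\le\varepsilon(b'-b)$ | $b'$ |
| the *gate* of $k$, that is, the first $b_i\ge N^{k+2}$ | such a point exists | $b_i$ |

• *Assignments*

Take an early frame and a tardy frame. An *assignment* $x$ distributes each task fractionally, with total amount $1$, among the places it may use in the two frames. A slot receives a total amount of at most $1$. A bin receives a total processing time of at most its length. Gates have no capacity constraint.

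The assignment defines a point $z(x)=(u,w^E,w^T)$. Here $u_j$ is the amount of $j$ in the tardy frame. The value $w^E_j$ (resp. $w^T_j$) is the sum, over the early (resp. tardy) places, of the amount of $j$ times the charge.

• *Side conditions*

A *fixing* is a pair $\pi=(\pi^E,\pi^T)$ of subsets of $I$. It is *respected* if $u=0$ on $\pi^E$ and $u=1$ on $\pi^T$. For a task $h\in G_\kappa$ and a pair $v=(v_{\kappa-1},v_\kappa)\in\{0,\dots,n\}^2$, write $|v|=v_{\kappa-1}+v_\kappa$ and consider
$$\sum_{j\in G_k,\ j>h}p_ju_j\ge v_k\,p_h\qquad(k=\kappa-1,\kappa).\tag{3}$$
Let $Q(\pi,h,v)$ be the convex hull of the points $z(x)$, over all pairs of frames and all assignments that respect $\pi$ and satisfy (3). Put $Q(\pi)=Q(\pi,\nu,0)$, so that $Q(\pi,h,v)\subseteq Q(\pi)$.

### 3.2 Validity of the relaxation

We first bound the size, using the path formulation of a dynamic program [18].

**Lemma 3.** *The polytope $Q(\pi,h,v)$ has size $n^{O(\varepsilon^{-5})}$.*

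*Proof.* Assume that it is nonempty. Let $L$ consist of the integers $k,k+1,k+2$ for all nonempty groups $G_k$. Then $|L|\le3n$, and the sets $\Gamma_k=\Gamma\cap[N^k,N^{k+1})$, $k\in L$, partition $\Gamma$. Each has $O(\varepsilon^{-4}\log N)$ elements.

For $k\in L$, the $k$-th *piece* of a frame records:

- the set $S_k$ of its points in $\Gamma_k$, with the mark and owner of the box ending at each of them;
- its last point $\ell_k$ below $N^k$, possibly $0$;
- its first point $r_k$ at or above $N^{k+1}$, or $\infty$ if there is none.

There are at most $7^{|\Gamma_k|}(|\Gamma|+1)^2=n^{O(\varepsilon^{-5})}$ possible pieces. A sequence of pieces comes from a frame exactly when the first $\ell$ is $0$, the last $r$ is $\infty$, and consecutive indices $k<k'$ of $L$ satisfy
$$\ell_{k'}=\max(S_k\cup\{\ell_k\}),\qquad r_k=\min(S_{k'}\cup\{r_{k'}\}).$$
Pairs of frames are therefore the source-to-sink paths of a layered graph of size $n^{O(\varepsilon^{-5})}$. A node records two consecutive pieces of both frames, and an arc records three.

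No capacity constraint is shared by two groups. Moreover, the places of group $k$ and their charges are determined by the arc recording pieces $k,k+1,k+2$. Attach to this arc the polytope of assignments of $G_k$, including $\pi$ and (3).

Now take a unit flow, scale each attached polytope by the flow on its arc, and add up the contributions to $z$. Every point $z(x)$ is obtained from a path. Conversely, decompose the flow into paths, and use on each arc its point divided by its flow. This expresses $z$ as a convex combination of points $z(x)$. ∎

The next lemma turns an arrangement into an assignment.

**Lemma 4.** *For every arrangement there are two frames and an integer assignment that keeps each task $j$ on its side, with a charge of at most $(1+11\varepsilon)w_j$.*

*Proof.* We treat each nonempty sequence separately. Let $\theta_l=(1+\varepsilon)^l$ for $l\ge0$. *Batch* $l$ consists of the tasks with $\theta_l\le w_j<\theta_{l+1}$. Such a task is *short* if $p_j\le\varepsilon^3\theta_l$, and *long* otherwise. Only the first task of the sequence belongs to no batch.

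We list boxes with nominal lengths. The first task gets a slot of its own length. Then, for each nonempty batch $l$ in turn, with $N^k\le\theta_l<N^{k+1}$, we append:

1. a bin owned by $k-1$, of length $\varepsilon^2\theta_l$ plus the processing time of the short tasks of the batch in groups at most $k-1$;
2. a bin owned by $k$, of length $\varepsilon^2\theta_l$ plus the processing time of the short tasks of the batch in group $k$;
3. for each long task $j$ of the batch, in the original order, a slot of length $p_j$.

Each slot is owned by the group of its task. Every task is counted once, since short tasks lie in groups at most $k$.

Let $\bar b_i$ be the sum of the first $i$ nominal lengths. The extra terms $\varepsilon^2\theta_{l'}$ up to batch $l$ total at most $2\varepsilon(1+\varepsilon)\theta_l$. The predecessors of the last task of batch $l$ have total processing time below $\theta_{l+1}$. That last task is either short or occupies the last slot of the batch. Hence the nominal right ends of the bins of batch $l$, and the nominal left ends of its slots, lie in $[\theta_l,(1+4\varepsilon)\theta_l]$.

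Each box of the batch has nominal length at least $\varepsilon^3\theta_l$. So $\bar b_i\ge(1+\varepsilon^3/2)\bar b_{i-1}$, and $\sum_{i'\le i}\bar b_{i'}\le3\bar b_i/\varepsilon^3$.

Define $b_i$ by rounding $b_{i-1}+\bar b_i-\bar b_{i-1}$ up to a power of $1+\varepsilon^4$. By induction, step $i$ adds at most $2\varepsilon^4\bar b_i$, and
$$\bar b_i\le b_i\le(1+6\varepsilon)\bar b_i .$$
If $j$ is the longest task counted in the first $i$ boxes, then $p_j\le b_i\le(1+6\varepsilon)(1+3\varepsilon)np_j\le 2np_j$. Thus $b_i\in\Gamma$. The boxes of batch $l$ have charges in $[\theta_l,(1+11\varepsilon)\theta_l]$, and the first slot has charge $0$.

It remains to check the owners and the conditions on places. The slot $[b,b']$ of a long task has $b\le2\theta_l<2p_j/\varepsilon^3$. Hence $p_j\le b'\le N^2p_j$, as required, and the same holds for the first slot. The two bins of batch $l$ end in $[N^k,N^{k+2})$, so their owners are allowed. Their lengths are at least $\varepsilon^2\theta_l$, so they accept the short tasks of groups $k-1$ and $k$. Finally, send each short task of a group $k'\le k-2$ to its gate. This gate exists and is no later than the end of the first bin, because $N^{k'+2}\le N^k$. ∎

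We call *cost* any function
$$g(z)=\sum_{j\in I}\big(a_j(1-u_j)+c_ju_j+\alpha_jw^E_j+\beta_jw^T_j\big)\tag{4}$$
with nonnegative coefficients. Set $K=3/\varepsilon^3$. The last lemma of this section goes back from assignments to arrangements. It uses iterative relaxation, as for the generalized assignment problem [17, 24].

**Lemma 5.** *Let $g$ be a cost and $z\in Q(\pi,h,v)$. There is an arrangement that respects $\pi$, has cost at most $(1+5\varepsilon)g(z)$, and satisfies*
$$p(\{j\in T:j>h\})\ge(|v|+3-K)\,p_h .$$

*Proof.* Since $g$ is affine, some assignment $x$ in the definition of $Q(\pi,h,v)$ has $g(z(x))\le g(z)$. We keep its frames and round each group separately.

Minimize $g$ subject to the task, slot and bin constraints of the group, omitting the variables forbidden by $\pi$. For each of the two groups in (3), add one constraint: the tasks $j>h$ must put at least as much processing time into the tardy bins and gate, taken together, as they do in $x$. Call this constraint and the bin constraints *soft*.

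Repeat the following step. Take an optimal vertex, freeze the variables equal to $0$ or $1$, and delete every soft constraint with at most four unfrozen variables.

Suppose that a step changes nothing while unfrozen variables remain. They are then all fractional. Let each of them give $1/2$ to its task, and either $1/2$ to its slot or $1/4$ to each of the at most two soft constraints containing it. Every task equation or tight slot constraint with an unfrozen variable has at least two of them, and so receives at least $1$. Every remaining soft constraint receives at least $5/4$. If a soft constraint remains, there are more variables than tight constraints, which is impossible at a vertex. If none remains, the system is a bipartite assignment system and its vertices are integer, again a contradiction.

We thus reach an integer assignment without increasing $g$. A deleted constraint is violated by at most four times its largest coefficient. In particular, each bin holds at most $1+4\varepsilon$ times its length.

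On each side, sequence the tasks in the order of their places along the frame. The gates at positions at most $b$ hold tasks of length below $b/N$, hence of total length at most $\varepsilon b$. A task with charge $b$ therefore waits at most $(1+5\varepsilon)b$. This proves the bound on the cost.

A slot that accepts a task $j>h$ starts no later than $2p_h/\varepsilon^3$, so all such tardy slots but the last also end by that time. In $x$, the tasks $j>h$ therefore put at most $(2/\varepsilon^3+1)p_h$ into tardy slots. Each of the two added constraints loses at most $4p_h$. The total loss with respect to (3) is at most $(2/\varepsilon^3+9)p_h\le(K-3)p_h$. ∎

## 4 A strengthened formulation for the general case

Constraint (2) must hold exactly, since even a tiny deficit may force a very expensive task to become tardy. We handle it by a bounded number of rounds of disjunctions. Each round either allows us to round, or tends to reveal an expensive tardy task or a cheap early task. Cheap early tasks can later be moved to make up for the loss in Lemma 5.

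### 4.1 Formulation (F5)

• *Disjunctions given by a monotone formula*

A *monotone formula* is a constant, or is built from variables with $\wedge$ and $\vee$. We identify its inputs with sets.

**Lemma 6.** *For positive weights $p_1,\dots,p_n$ and any real $D$, the condition $p(S)\ge D$ is expressed by a monotone formula with $n^{O(1)}$ symbols.*

This lemma is only a tool here, and we claim no priority for it. The published bound known to us is $n^{O(\log n)}$ [6], so we give a full proof in the Appendix. Using [6] instead would multiply the exponent in Theorem 10 by $\log n$.

We use an operation of Fiorini, Huynh and Weltge [13]. Given polytopes $X_j\subseteq Q(\emptyset)$, let $\phi[X_j]$ be obtained from the formula $\phi$ by replacing variable $j$ by $X_j$, each $\wedge$ by an intersection, and each $\vee$ by the convex hull of the union. The constants $0$ and $1$ give $\emptyset$ and $Q(\emptyset)$. Induction on $\phi$ shows that
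$$\phi(S)=1\ \Rightarrow\ Q(\emptyset)\cap\bigcap_{j\in S}X_j\subseteq\phi[X_j],\qquad\quad
\phi(A)=0\ \Rightarrow\ \phi[X_j]\subseteq\operatorname{conv}\bigcup_{j\notin A}X_j,\tag{5}$$
where $j$ ranges over the variables of $\phi$.

As in [5], we apply such formulas to the longest tasks only, after rounding the contribution of the others. Put
$$D(h,v)=D-\min\Big\{(|v|+3)p_h,\ \sum_{j>h}p_j\Big\}.$$
Let $\phi_{h,v}$ be the formula of Lemma 6 for $p(S)\ge D(h,v)$, with $S\subseteq\{1,\dots,h\}$.

• *A recursive relaxation for one pivot*

Write $\pi+j^E$ (resp. $\pi+j^T$) for the fixing obtained by adding $j$ to $\pi^E$ (resp. $\pi^T$). Define $R_0(\pi)=Q(\pi)$ and
$$R_{r+1}(\pi)=\bigcap_{h\in I}\operatorname{conv}\bigcup_vW_r(\pi,h,v),$$
where
$$W_r(\pi,h,v)=Q(\pi,h,v)\ \cap\ \phi_{h,v}\big[R_r(\pi+j^T)\big]\ \cap\ \bigcap_{i\in I}\operatorname{conv}\big(R_r(\pi+i^E)\cup R_r(\pi+i^T)\big).$$
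The last term is a lift-and-project step [4]. We have $R_r(\pi)\subseteq Q(\pi)$, so this set is empty if some task is fixed on both sides. Set
$$\zeta=\Big(\frac{\varepsilon^2}{6K}\Big)^2,\qquad\eta=\frac{\varepsilon^2}{9},\qquad M=\frac1\zeta+\frac{10K}{\varepsilon^2},\qquad r^*=\frac{2M}{\eta}=O(\varepsilon^{-12}).$$
Each level of the recursion multiplies the size by $n^{O(1)}$. By Lemma 3, $R_{r^*}(\emptyset)$ has size $n^{O(\varepsilon^{-12})}$.

• *A short list of pivots*

Let $\mathcal T$ be obtained by rounding each positive number $p(X)-d$, $X\subseteq J$, up to a power of $1+\varepsilon$. Then $|\mathcal T|=O(\varepsilon^{-1}n\log n)$, by the following argument of Goemans (see [22]).

Suppose that positive numbers $\tau_i=p(X_i)-d$, $1\le i\le q$, satisfy $\tau_i\ge2\tau_{i+1}$. Regard these inequalities, together with $\tau_q=1$, as a system in the unknowns $(p,d)\ge0$. It is feasible by scaling, and its coefficients are integers in $[-2,2]$. By Cramer's rule it has a solution with entries at most $2^{n+1}(n+1)!$. For that solution $\tau_1\ge2^{q-1}$, so $q=O(n\log n)$. The positive numbers $p(X)-d$ therefore meet only $O(n\log n)$ intervals $[2^i,2^{i+1})$, which proves the bound.

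We retain the void pivot and the pivots $(s,\min(p_s,\tau'))$ with $s\in J$ and $\tau'\in\mathcal T$, discarding those that have no feasible arrangement.

• *The formulation*

For each retained pivot, map $R_{r^*}(\emptyset)$ to the variables $(e,t,u)$ by (1). Let $R$ be the convex hull of these images, and define
$$P^5=\{(e,t,u)\in P^4:\ \exists\,(\hat e,\hat t,u)\in R,\ \ \hat e\le(1+11\varepsilon)e,\ \ \hat t\le(1+11\varepsilon)t\}.$$
This polytope depends only on $p$, $d$ and $\varepsilon$, and has size $n^{O(\varepsilon^{-12})}$. The formulation is
$$\text{(F5)}\qquad\min\{f(e,t,u):\ (e,t,u)\in P^5,\ u\in\{0,1\}^J\}.$$

### 4.2 Validity of Formulation (F5)

We first check that the recursion keeps the feasible arrangements.

**Lemma 7.** *For a feasible arrangement, the point $\hat z$ of the assignment given by Lemma 4 lies in $R_r(\pi)$, for every $r$ and every fixing $\pi$ that the arrangement respects.*

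*Proof.* We use induction on $r$, the case $r=0$ being clear. Given $h\in G_\kappa$, take the largest integers $v_{\kappa-1},v_\kappa$ for which (3) holds. They are at most $n$, and $\hat z\in Q(\pi,h,v)$.

The groups below $\kappa-1$ have total processing time at most $nN^{\kappa-1}\le p_h$. Hence $p(\{j\in T:j>h\})\le(|v|+3)p_h$, and (2) gives $\phi_{h,v}(\{j\in T:j\le h\})=1$.

By induction, $\hat z\in R_r(\pi+j^T)$ for $j\in T$, and $\hat z\in R_r(\pi+j^E)$ for $j\in E$. With (5), this shows that $\hat z\in W_r(\pi,h,v)$. ∎

For the converse, fix a pivot having a feasible arrangement, and a cost $g$ with
$$c_j\ge\beta_jp_j\qquad(j\in I).\tag{6}$$
Let $g^*$ be the least cost of a feasible arrangement. We aim at a lower bound proportional to $g^*$, so we may assume that $g^*>0$ and scale $g$ so that $g^*=1$.

A task is *cheap* if $c_j\le\zeta$, and *expensive* otherwise. For $X\subseteq I$, let $\sigma(X)=\sum_{j\in X}(c_j+\beta_jw_j)$ be the cost of $X$ alone on the tardy side, in Smith's order. Every arrangement with $T\supseteq X$ costs at least $\sigma(X)$.

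List the cheap tasks by increasing index. Let $B$ be the shortest initial part of this list with $\sigma(B)\ge1$, or the whole list if there is none. The next lemma prices the moves of tasks of $B$ to the tardy side.

**Lemma 8.** *There are numbers $0\le\lambda_i\le\varepsilon/K$, $i\in B$, of sum at most $9/\varepsilon$, with the following property. For any arrangement $z$ and any $Y\subseteq B$, the tasks of $E\cap Y$ can be moved into $T$ so that the new cost is at most*
$$(1+\varepsilon)g(z)+\sum_{i\in Y}\lambda_i(1-u_i).$$

*Proof.* Assume that $B\neq\emptyset$. Its last task $i$ is a shortest one, and $\sigma(B\setminus\{i\})<1$. Putting $i$ in front delays every other task $j$ by at most $p_j$. By (6), $\sigma(B)\le2\sigma(B\setminus\{i\})+\zeta\le3$.

Let $C_i$ be the completion time of $i$ when $B$ is run from time $0$ in Smith's order, and set $\lambda_i=c_i+2\beta_iC_i/\varepsilon$. By (6), $\sum_{i\in B}\beta_iC_i\le3$, so $\sum\lambda_i\le9/\varepsilon$. Smith's order also gives
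$$3\ge\sum_{j:\,C_j\le C_i}\beta_jC_j\ge\frac{\beta_i}{p_i}\sum_{j:\,C_j\le C_i}p_jC_j\ge\frac{\beta_iC_i^2}{2p_i}.$$
Thus $(\beta_iC_i)^2\le6\beta_ip_i\le6\zeta$, and $\lambda_i\le\zeta+\frac{\sqrt6}{3}\cdot\frac{\varepsilon}{K}\le\frac{\varepsilon}{K}$.

Give the key $w_j+p_j$ to each task already in $T$, and the key $C_i/\varepsilon$ to each moved task. Sort the new tardy sequence by keys. The tasks with key at most $y$ have total processing time at most $(1+\varepsilon)y$. So a moved task costs at most $\lambda_i$. An old task is delayed by at most $\varepsilon(w_j+p_j)$, which by (6) costs at most $\varepsilon(\beta_jw_j+c_j)$. No waiting time increases in $E$. ∎

**Lemma 9.** *If $g$ satisfies (6), then $g(z)\ge(1-11\varepsilon)g^*$ for all $z\in R_{r^*}(\emptyset)$.*

*Proof.* We keep $g^*=1$. Cut the list $B$ into consecutive *layers*, each of $\lambda$-weight at most $2\varepsilon$, and all but the last of weight at least $\varepsilon$. There are at most $10/\varepsilon^2$ layers.

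The *spare* tasks of a fixing $\pi$ are those of $B\cap\pi^E$. Define
$$\psi(\pi)=\#\{\text{expensive tasks in }\pi^T\}+\sum_{\text{layers}}\min\big(K,\ \#\{\text{spare tasks in the layer}\}\big).$$
This number cannot decrease when $\pi$ is extended.

Let $F(r,m)$ be the probability that a binomial variable with parameters $r$ and $\eta$ is at least $m$. It is nonincreasing in $m$, and $F(r+1,m)=\eta F(r,m-1)+(1-\eta)F(r,m)$. We prove by induction on $r$ that
$$g(z)\ge(1-10\varepsilon)\,F\big(r,M-\psi(\pi)\big)\qquad\text{for all $\pi$ and all }z\in R_r(\pi).\tag{7}$$

For $r=0$, the right side vanishes unless $\psi(\pi)\ge M$. In that case $\pi^T$ contains at least $1/\zeta$ expensive tasks, so $g(z)\ge1$.

To pass from $r$ to $r+1$, we choose a task $h$ and two sets $Z,B'$ as follows.

- If there are at least $K$ spare tasks, let $Z$ consist of the first $K$. Call *active* the layer containing the last task of $Z$, and let $h$ be the last task of that layer. Let $B'$ consist of the non-spare tasks in the layers before it.
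- Otherwise no layer is active. Let $Z=\emptyset$ and $h=\nu$, and let $B'$ consist of all non-spare tasks of $B$.

As $g$ is affine, it suffices to treat a point $z\in W_r(\pi,h,v)$, for an arbitrary $v$. Put
$$A=\{j\le h:\ j\text{ is cheap or }j\in\pi^T\}\setminus Z.$$
There are three cases.

→ *Some $i\in B'$ has $1-u_i\ge\eta$.* The point $z$ is a convex combination of points of $R_r(\pi+i^E)$ and $R_r(\pi+i^T)$, with weight $1-u_i$ on the first set. The layer of $i$ has fewer than $K$ spare tasks, so $\psi(\pi+i^E)=\psi(\pi)+1$. The induction hypothesis and the recurrence for $F$ give (7).

→ *We have $\phi_{h,v}(A)=0$.* By (5), $z$ is a convex combination of points of the sets $R_r(\pi+j^T)$ with $j\le h$ and $j\notin A$. For $j\in Z$ this set is empty. Every other such $j$ is expensive and outside $\pi^T$, so fixing it increases $\psi$. Since $F(r,m-1)\ge F(r+1,m)$, we obtain (7).

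→ *Neither case applies.* Then $p(A)\ge D(h,v)$. Let $Y=\{i\in B:i\le h\}$. This set consists of $B'$, the active layer if there is one, and fewer than $K$ further spare tasks. Hence
$$\sum_{i\in Y}\lambda_i(1-u_i)\le\eta\cdot\frac9\varepsilon+2\varepsilon+K\cdot\frac\varepsilon K=4\varepsilon .$$
Apply Lemma 5 to the cost $g+\sum_{i\in Y}\lambda_i(1-u_i)$, then apply Lemma 8. We obtain an arrangement with $T\supseteq Y\cup\pi^T$ whose cost under $g$ is at most
$$(1+\varepsilon)(1+5\varepsilon)\big(g(z)+4\varepsilon\big).$$
We claim that this arrangement costs at least $1$.

If there is an active layer, then $h\in B$, so every cheap task $j\le h$ lies in $Y$. Thus $T$ contains the disjoint sets $A$ and $Z$. Since $p(Z)\ge Kp_h$, Lemma 5 gives
$$p(T)\ge D(h,v)+Kp_h+(|v|+3-K)p_h\ge D .$$
The arrangement is feasible, and costs at least $g^*=1$.

If no layer is active, then $T\supseteq B$. When $\sigma(B)\ge1$, the claim follows at once. Otherwise $B$ contains all cheap tasks, so $p(T)\ge p(A)\ge D(\nu,v)=D$, and the arrangement is again feasible.

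The claim yields $g(z)\ge1-6\varepsilon-4\varepsilon$, which completes the proof of (7).

Finally, a binomial variable with parameters $r^*$ and $\eta$ has mean $2M$ and variance at most $2M$. By Chebyshev's inequality, $F(r^*,M)\ge1-2/M\ge1-\varepsilon$. Apply (7) with the empty fixing. ∎

We can now state the main result.

**Theorem 10.** *Let $n\ge2$ positive integer processing times, an integer due date $d\ge0$, and any $0<\varepsilon<1$ be given. There is a polytope $P^5$ in the variables $(e,t,u)$, of size $n^{O(\varepsilon^{-12})}$, such that the following hold for all penalties $\alpha,\beta,\omega\in\mathbb R_+^J$.*

*(i) The minimum of $f$ over the points of $P^5$ with $u\in\{0,1\}^J$ is OPT. From any minimizer, extreme or not, an optimal schedule can be computed in polynomial time.*

*(ii) The minimum of $f$ over $P^5$ is at least $(1-\varepsilon)\mathrm{OPT}$.*

*Proof.* Assume first that $1/\varepsilon$ is an integer at least $100$, and take $P^5$ from Section 4.1.

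Consider an optimal schedule given by Lemma 1, with vector $(e,t,u)$. If its pivot $(s,\tau)$ is not void, round $\tau$ up to $\tau'\in\mathcal T$ and put $\bar\tau=\min(p_s,\tau')$. Then $\tau\le\bar\tau\le(1+\varepsilon)\tau$. The arrangement remains feasible for $(s,\bar\tau)$, because $D$ does not increase, so this pivot is retained. In both cases, Lemmas 4 and 7 and equations (1) give a point $(\hat e,\hat t,u)\in R$ with $\hat e\le(1+11\varepsilon)e$ and $\hat t\le(1+11\varepsilon)t$. So $(e,t,u)\in P^5$. As $P^5\subseteq P^4$, Theorem 2 gives (i).

For a retained pivot $(s,\tau)$, substituting (1) into $f$ gives a nonnegative constant $f_0$ plus a cost $g$. Its coefficients are $a_j=\alpha_j(p_s-\tau)$ and $c_j=\beta_j(\tau+p_j)+\omega_j$, so (6) holds. Feasible arrangements define feasible schedules, hence $f_0+g^*\ge\mathrm{OPT}$. By Lemma 9, $f\ge(1-11\varepsilon)\mathrm{OPT}$ on $R$. Therefore, on $P^5$,
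$$f\ge\frac{1-11\varepsilon}{1+11\varepsilon}\,\mathrm{OPT}\ge(1-22\varepsilon)\,\mathrm{OPT}.$$
To obtain the statement, run the construction with $1/\lceil100/\varepsilon\rceil$ in place of $\varepsilon$. ∎

## 5 Limits of linear relaxations

### 5.1 The relaxation of (F3)

**Property 11.** *For $n$ unit tasks with $\alpha=\beta=1$, $\omega=0$ and $d\ge n/2$, the linear relaxation of (F3) has value at most $n/2$, whereas $\mathrm{OPT}\ge\lfloor n^2/4\rfloor$.*

*Proof.* In the notation of [11], take $\delta_j=t'_j=1/2$, $x_{i,j}=1$, $\gamma_j=1/n$ and $e'_j=b_j=a=0$. All pair terms in the non-overlapping inequalities vanish, and these inequalities hold with equality. The other constraints hold by substitution, and the objective equals $n/2$.

In a schedule, the $i$-th and $(n+1-i)$-th completion times differ by at least $n+1-2i$, so these two tasks together cost at least that much. Summing over $i\le n/2$ gives the second bound. ∎

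### 5.2 The dependence on $\varepsilon$

We use a theorem of Braun and Pokutta [10, Theorems 2.8 and 3.1], which extends that of Rothvoss [23]. For even $m$, consider the matrix indexed by the odd vertex sets $U$ and the perfect matchings $\mathcal M$ of the complete graph $K_m$, with entries $|\mathcal M\cap\partial U|-1/2$. Here $\partial U$ is the set of edges leaving $U$. This matrix has nonnegative rank $2^{\Omega(m)}$.

**Theorem 12.** *For every sufficiently small $\varepsilon>0$, there is an unrestrictive instance with $O(\varepsilon^{-1/3})$ tasks and processing times in $\{1,2\}$ that has the following property. Every polyhedron $X$ satisfying $(1-\varepsilon)\mathrm{OPT}\le\min_Xf\le\mathrm{OPT}$ for all $\alpha,\beta,\omega\ge0$ has size $2^{\Omega(\varepsilon^{-1/6})}$.*

*Proof.* Let $m\ge6$ be the largest even integer with $4m^6\le1/\varepsilon$. Number the edges of $K_m$ from $1$ to $\mu=m(m-1)/2$. For each edge, create one task of length $2$, and one unit task at each of its two ends. Let $d=p(J)$.

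Let $X_k$ be the set of tasks of the first $k$ edges, and $Y_i$ the set of unit tasks at the first $i$ vertices. Define
$$\alpha_j=2p_j\,|\{k:j\in X_k\}|,\qquad\beta_j=2\,|\{i:j\in Y_i\}|,$$
$$\omega_j=\sum_{k:\,j\in X_k}(4kp_j-p_j^2)-\sum_{i:\,j\in Y_i}(2i+1).$$
We have $\omega\ge0$, because $4\mu-1\ge m^2+2m$.

By Lemma 1 we may use the void pivot. In Smith's order, the sets $E\cap X_k$ and $T\cap Y_i$ are initial parts of $E$ and $T$. Hence
$$\sum_j\alpha_je_j=\sum_k\Big(p(E\cap X_k)^2-\sum_{j\in E\cap X_k}p_j^2\Big),\qquad\sum_j\beta_jt_j=\sum_i\big(|T\cap Y_i|^2+|T\cap Y_i|\big).$$
Adding the fixed charges and completing the squares gives
$$f=\Lambda+\sum_k\big(p(E\cap X_k)-2k\big)^2+\sum_i\big(|T\cap Y_i|-i\big)^2,$$
where $\Lambda=\sum_k(12k^2-6k)-\sum_ii^2$ satisfies $\Lambda+1\le2m^6$.

All the squares vanish exactly when each edge has early processing time $2$ and each vertex has one tardy unit task. Such partitions correspond to the perfect matchings, an edge being chosen when both its unit tasks are tardy. Fix one such schedule for each perfect matching.

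For an odd set $U$, define $f_U$ by adding $1$ to $\omega_j$ for the unit task at the end in $U$ of each edge of $\partial U$. The schedule of $\mathcal M$ now costs $\Lambda+|\mathcal M\cap\partial U|\ge\Lambda+1$. Every other partition also costs at least $\Lambda+1$. Hence
$$f_U\ge(1-\varepsilon)(\Lambda+1)\ge\Lambda+1/2\qquad\text{on } X^+=X+\mathbb R_+^{3n}.$$

The polyhedron $X^+$ contains the vector of every schedule. Otherwise a separating hyperplane would give nonnegative penalties with $\min_Xf>\mathrm{OPT}$. At the schedule of $\mathcal M$, the inequality $f_U\ge\Lambda+1/2$ has slack $|\mathcal M\cap\partial U|-1/2$. By Farkas' lemma, the nonnegative rank of this slack matrix is at most the size of $X$ plus $O(n)$. The size of $X$ is therefore $2^{\Omega(m)}$. ∎

## 6 Conclusion

The general common due date problem has a compact exact formulation with one binary variable per task and no extremality constraint. For every fixed $\varepsilon$, polynomially many further variables and constraints, independent of the penalties, bring the linear relaxation within a factor $1-\varepsilon$ of the optimum.

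Formulation (F4) is explicit and small. For (F5), we have bounded the size but not the time needed to write it down, and the exponent is far too large for computation.

Two questions remain open here. The first is whether size $2^{\mathrm{poly}(1/\varepsilon)}n^{O(1)}$ can be reached. The second is whether Theorem 12, whose proof uses fixed charges, also holds with $\omega=0$.

## Appendix: Proof of Lemma 6

The notation here is local. Assume that $p_1\ge\dots\ge p_n$ and that the condition is not constant. Write $[h]=\{1,\dots,h\}$.

Alice holds a set $A$ with $p(A)<D$, and Bob holds a set $S$ with $p(S)\ge D$. A *witness* is an element of $S\setminus A$. By the theorem of Karchmer and Wigderson [16], the least depth of a monotone formula equals the number of bits needed to find a witness deterministically. The same holds for formulas with negations, if any element of $A\triangle S$ is accepted. It therefore suffices to find a witness with $O(\log n)$ bits.

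• *Two known subroutines, each using $O(\log n)$ bits*

(a) Suppose that each player holds a list of $n^{O(1)}$ integers of absolute value $n^{O(1)}$, the two lists having the same length. They can exchange the sums. If one sum is larger, they can find a position where that list has the larger entry. Indeed, shift the entries, write them in unary, and use the monotone formulas of logarithmic depth for unweighted thresholds [2].

(b) Suppose that both know $h$ and $D'$ with $p(A\cap[h])<D'\le p(S\cap[h])$. Then they can find an element of $(A\triangle S)\cap[h]$. Indeed, a threshold function can be represented with integer weights of $O(n\log n)$ bits [19]. With negations, iterated addition and comparison of such numbers have depth $O(\log n)$.

For a vector $v$ known to both players, put $\Delta(v)=v(A)-v(S)$. All vectors used below are nonnegative, with polynomially bounded entries and a polynomially bounded common denominator. By (a), the players can compute $\Delta(v)$. If $\Delta(v)<0$, they can find a witness. If $\Delta(v)>0$, they can find an element of $A\setminus S$ in the support of $v$.

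The plan is to find a prefix $[h]$ on which any difference between $A$ and $S$ leads to a witness, as happens for slice functions [7].

• *A search with multiplicative weights*

Start with $h=n$ and $w_j=1/(n+1)$ for all $j$. While $\Phi=\sum_{j\le h}1/w_j$ is at least $1/5$, perform the following round.

1. Let $m$ be the least index with $\sum_{j\le m}1/w_j\ge\Phi/2$. Let $w'$ equal $2w$ on $[m]$, and $\frac45w$ elsewhere.
2. Exchange residues to compute $\rho=\big(\lfloor w'(A)\rfloor-\lfloor w'(S)\rfloor\big)\bmod12$, taken in $\{0,\dots,11\}$.
3. If $\rho\le4$, *accept*: replace $w$ by $w'$. Otherwise *reject*: set $h=m-1$, and set $w_j=0$ for $j>h$.

Acceptance multiplies $\Phi$ by at most $7/8$, and rejection by at most $1/2$. There are thus $O(\log n)$ rounds, each using $O(1)$ bits. At the end, $w_j>5$ for all $j\le h$.

**Claim.** *Let $v$ be any value taken by $w$. With $O(\log n)$ further bits, the players either find a witness or verify that $\Delta(v)<5$.*

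*Proof.* They compute $\Delta(v)$. Suppose that it is at least $5$. Let $w^0$ be the initial vector, and let $w^1,\dots,w^t$ be the vectors accepted up to the moment when $w=v$. Then $v\le w^t$ and $w^{s+1}\le2w^s$.

Let $\rho_s$ be the residue of $w^s$, with $\rho_0=0$. Alice knows $x_s=\lfloor(w^s(A)-\rho_s)/12\rfloor$, and Bob knows $y_s=\lfloor w^s(S)/12\rfloor$. We have $x_0=y_0=0$. With $k_s=x_s-y_s$, we also have $\lfloor w^s(A)\rfloor-\lfloor w^s(S)\rfloor=12k_s+\rho_s$, so
$$12k_s-1<\Delta(w^s)<12k_s+5 .$$

If $\Delta(w^t)<5$, then $\Delta(w^t-v)<0$ and a witness is found. Otherwise $k_t\ge1$. Apply (a) to the lists
$$\big(2^{t-1-s}(x_{s+1}-2x_s)\big)_{0\le s<t}\qquad\text{and}\qquad\big(2^{t-1-s}(y_{s+1}-2y_s)\big)_{0\le s<t}.$$
Their entries are polynomially bounded, and their sums are $x_t>y_t$. The players obtain an index $s$ with $k_{s+1}\ge2k_s+1$. Then
$$\Delta(2w^s-w^{s+1})<24k_s+10-12k_{s+1}+1<0,$$
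and a witness is found. ∎

• *Finding a witness*

Apply the Claim to the final vector $w$. We may then assume that $\Delta(w)<5$. It is now enough to find some $i\in(A\triangle S)\cap[h]$. Indeed, either $i$ is a witness, or $i\in A\setminus S$ and setting $w_i$ to zero gives a vector with negative $\Delta$.

If there was no rejection, then $h=n$, and (b) provides such an element.

Otherwise, consider the last rejection. It had $m=h+1$, a current vector $v$ and a proposal $v'$. By the Claim, we may assume that $\Delta(v)<5$. Since $v'$ was rejected, either $\Delta(v')<0$, which gives a witness, or $\Delta(v')>4$. In the latter case, $v'-\frac45v$ is nonnegative, is supported on $[h+1]$, and has positive $\Delta$. The players thus find $i\in A\setminus S$ with $i\le h+1$. If $i\le h$, they are done.

Suppose finally that $i=h+1$. Set $q_j=\lfloor np_j/p_i\rfloor$ for $j>i$, and $q_j=0$ otherwise. If $\Delta(q)<0$, a witness is found. Otherwise $q(S)\le q(A)$, and both players know $L=p_i(1+q(A)/n)$. Since $i\in A\setminus S$,
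$$p(S\setminus[h])\le\frac{p_i}{n}\big(q(S)+n\big)\le L\le p(A\setminus[h]).$$
Hence $p(A\cap[h])<D-L\le p(S\cap[h])$, and (b) provides an element of $(A\triangle S)\cap[h]$.

After the search, the subroutines are called a bounded number of times. The protocol therefore uses $O(\log n)$ bits in total. ∎
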